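# On the Price of Failback in Fault-Tolerant Online Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online bin packing in the primary-standby model. An item of size $x$ has a primary replica of size $x$ and standby replicas of size $x/\eta$, and up to $f$ bins may be down at any time. Kamali and Nikbakht gave a 1.75-competitive algorithm for bins that fail and recover. It relies on *failback*: a recovered bin takes back its primaries, which switches over items that were running correctly. We determine what failback is worth, comparing algorithms that avoid it with an offline optimum that uses it.

With the usual $f+1$ replicas per item, no algorithm without failback has a competitive ratio bounded independently of $f$ and $\eta$. If additional standby replicas are allowed, our algorithm Harmonic-Sticky never fails back and is 2-competitive for all $f$, $\eta$ and item sizes. No constant below 2 holds for all $f$ and $\eta$, even offline. For $12\le\eta\le f\le 9\eta$, the optimal ratio is exactly
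$$\min_{d\in\{1,2,\dots\}}\frac{(d+f)(d+\eta-1)}{d\,(f+\eta)}.$$
For small items, we also find the exact asymptotic trade-off between the number of bins and the load that may fail back at each recovery. For $f\ge2$, it is discontinuous at zero.

## 1 Introduction

In online bin packing, items with sizes in $(0,1]$ arrive one by one and must be assigned irrevocably to as few unit bins as possible. The problem models server consolidation, with tenants as items and servers as bins. Since servers fail, every tenant is replicated. In the primary-standby scheme, one replica serves the tenant and carries its full load, and the others carry a $1/\eta$ fraction of it. When the server of the primary fails, a standby is promoted.

The scheme saves servers because many standbys can share the space reserved for promotions. Once failed servers return and other servers fail, this space has to be used again. The algorithm of Kamali and Nikbakht [7] frees it by returning the primaries to their original server when that server recovers. This operation, called *failback*, has a cost: it makes a tenant that is being served correctly go through a second switchover. Many systems avoid it. In the basic Raft protocol [14], for example, a restarted server rejoins as a follower.

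This paper asks how many servers are needed if failback is forbidden or rationed. Without failback, the position of the primaries depends on the entire history of failures, and the algorithm plays an unbounded game against the failure sequence. We find the exact value of this game for small items, and obtain tight competitive ratios for items of arbitrary size.

An algorithm $A$ is *$c$-competitive* if $A(\sigma)\le c\cdot\mathrm{Opt}(\sigma)+O(1)$ for every input $\sigma$ and every pattern of failures. Here $A(\sigma)$ and $\mathrm{Opt}(\sigma)$ count bins, and the additive term does not depend on the input. Throughout, Opt is offline and may use failback freely. The *optimal competitive ratio* is the infimum of the achievable values of $c$.

### 1.1 Previous work & contribution

For classic online bin packing, the optimal ratio is at least 1.54278 [3] and at most 1.57829 [2]; a recent preprint lowers the latter to 1.57822 [11]. Fault-tolerant packing was first studied with the load divided evenly among the replicas [15, 4, 12]. Li and Tang [9, 10] introduced the primary-standby model and achieved ratio 2 when bins fail only after the packing is complete. Kamali and Nikbakht [7] allowed failures and recoveries at any time and achieved 1.75, using failback. Mellou, Molinaro and Zhou [13] study a related placement problem with one failed device.

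Whether running jobs may be disturbed is a classic distinction elsewhere. It separates rearrangeable from wide-sense nonblocking networks [5], and it underlies bin packing with limited repacking [6]. We know of no earlier bounds on its effect in fault-tolerant packing.

Put $\delta=\eta-1$ and
$$\kappa=\min_{d\in\{1,2,\dots\}}\frac{(d+f)(d+\delta)}{d},\qquad R=\frac{\kappa}{f+\eta}.$$
Our results are as follows.

- **A tight lower bound for all placements.** Without failback, an item of size $x$ with $r$ replicas effectively occupies $xr/(r-f)$ units of primary load, however the replicas are arranged (Theorem 4). Plain mirroring attains this bound for small items. In this sense, all the savings of designs that spread replicas over many bins come from failback.
- **Failback can be abolished for a factor of exactly 2, in the worst case over $f$ and $\eta$.** If more than $f+1$ replicas are allowed, Harmonic-Sticky is 2-competitive without failback (Theorem 2). Every algorithm without failback has ratio at least $R$, which can be arbitrarily close to 2. With only $f+1$ replicas, the ratio is at least $\min\{f,\eta\}/2$ (Theorem 6).
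- **Exact ratios.** For $12\le\eta\le f\le9\eta$ and unrestricted item sizes, the optimal ratio without failback is $R$ (Theorems 3 and 6).
- **The full trade-off for small items.** For every bound $b$ on the load that fails back at one recovery, we determine the optimal number of bins per unit of total size (Theorem 5). Table 1 shows three points of this trade-off.

| failback budget | exactly $f+1$ replicas | any number of replicas |
|---|---|---|
| $b=0$ | $f+1$ | $\kappa/\eta$ |
| $b\to0^+$ | $\dfrac{(f+1)(f+\delta)}{f\eta}$ | $\displaystyle\min_{r\ge f+1}\frac{r(r-1+\delta)}{(r-1)\eta}$ |
| unrestricted | $1+f/\eta$ | $1+f/\eta$ |

*Table 1. Optimal number of bins per unit of total size, for small items. As $\eta\to\infty$, the middle column tends to $f+1$, $1+1/f$ and $1$.*

We borrow several tools. Classification by size goes back to Lee and Lee [8]. Mirrored bins, and designs in which two bins share little, appear throughout [15, 4, 10, 7]. The handling of incomplete groups and the merging of small items follow [7]. Random orders of the machines are a familiar device in lower bounds for online assignment [1].

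## 2 Primary-standby model with limited failback

**Definition 1.** The *$(f,\eta,b)$-fault-tolerant bin packing problem* has an integer $f\ge1$, a real $\eta>1$ and a *budget* $b\in[0,1]$. Events occur one at a time: an item arrives, an opened bin fails, or a failed bin recovers. At most $f$ bins are failed at any time.

When an item of size $x\in(0,1]$ arrives, the algorithm puts $r\ge f+1$ replicas of it in distinct working bins of capacity 1. One is the primary, of size $x$, and the others are standbys, of size $x/\eta$. Replicas are never moved, added or removed afterwards. Their roles change in two ways only.

- *Failover.* When a bin fails, the items whose primaries it holds are *evicted*. For each of them, that replica becomes a standby and a standby in a working bin becomes the primary.
- *Failback.* When a bin recovers, some of the items evicted by its latest failure may have their primaries returned to it. Their total size must be at most $b$.

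After every event, each primary must be in a working bin and each bin must have load at most 1. The goal is to minimize the number of bins.

Thus $b=0$ forbids failback and $b=1$ leaves it unrestricted. The setting of [7] has $r=f+1$ and $b=1$. That paper does not list the permitted role changes. Its algorithm uses only these two, and its analysis of the optimum presupposes that a failure is never answered by demoting a primary in a working bin. Definition 1 makes this explicit.

A *solution* for $\sigma$ is a placement of all items, made before any failure, together with a strategy that survives every later sequence of failures and recoveries. We let $\mathrm{Opt}(\sigma)$ be the least number of bins in a solution with $b=1$. All our results hold whether or not Opt is limited to $f+1$ replicas.

An online algorithm produces a solution when no bin fails during the arrivals. Lower bounds for solutions therefore apply to online algorithms. They also apply to randomized algorithms that are valid with probability 1, by fixing the random bits.

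**Example 1.** Let $f=2$ and $\eta=9$, and take four items of size $3/4$. With three replicas each and $b=0$, no two replicas can share a bin $B$. Indeed, failing and recovering the other two bins of one item leaves its primary in $B$, and the same can then be done for the second item. So twelve bins are needed. With six replicas each, six bins suffice. Every bin holds all four items and at most one primary, for a load of at most $3/4+3/12=1$. An evicted item always finds a working bin with no primary.

## 3 Harmonic-Sticky algorithm

The algorithm generalizes Example 1. A *team* is a set of $d+f$ bins that mirror $d$ items and hold their primaries in distinct bins. The size of an item determines the values of $d$ and the number of teams to which each bin belongs. The algorithm has a parameter $\varepsilon>0$.

### 3.1 Item classification

For an item of size $x$, put
$$C=\eta/x\ge\eta,\qquad y=C-\delta\ge1 .$$
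Here $C$ is the capacity of a bin in units of the item's standby size. A team with $d$ such items uses at most $d+\delta$ units in each of its bins, and it stores $\varphi(d)=d/(d+f)$ items per bin.

A *layout* for $C$ is a list $(d_1,\dots,d_i)$ of positive integers with $\sum_l(d_l+\delta)\le C$. Let $T(C)$ be the maximum of $\sum_l\varphi(d_l)$ over all layouts for $C$.

Let $d^*$ attain the minimum in the definition of $\kappa$, and put $\lambda=\eta/(d^*+\delta)$ and $\theta=\varepsilon\lambda/(1+\varepsilon)$.

- Items of size at most $\theta$ are *small*. They form one class, whose layout is $(d^*)$.
- Other items are *regular*. The class of a regular item is a layout attaining $T(\eta/x)$, with ties broken by a fixed rule.

Since $\eta/x<\eta/\theta$ for regular items, there are finitely many classes.

### 3.2 Maintaining bin groups

A *group* for a class with layout $(d_1,\dots,d_i)$ consists of $M$ bins, where $M$ is the least common multiple of the numbers $d_l+f$. For each $l$ separately, we partition these bins into teams of $d_l+f$ bins and give each such team $d_l$ *spots*. The group has $M\sum_l\varphi(d_l)$ spots. Each spot has capacity $\eta/\sum_l(d_l+\delta)$, which is enough for any item of the class.

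A group is *complete* when all its spots are closed, as described below. An arriving item goes to an incomplete group of its class that has no failed bin. A new group is opened only if there is none.

**Lemma 1** (as in [7])**.** *Each class has at most $f+1$ incomplete groups at any time.*

*Proof.* When a group is opened, every other incomplete group of its class contains a failed bin. There are at most $f$ such groups. ∎

### 3.3 Packing strategy

Each spot has a *leader*, which is a working bin of its team. Different spots of one team have different leaders. An item assigned to a spot has a replica in every bin of the team, and its primary is in the leader.

A regular item takes an empty spot, which is then closed. Small items fill the spots of a group in order. If an item does not fit in the current spot, that spot is closed and the item tries the next one, in another group if necessary. A closed spot of small items has content more than $\lambda-\theta=\lambda/(1+\varepsilon)$.

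**Example 2.** Let $f=2$, $\eta=9$ and $x=0.4$, so $C=22.5$. The best layout is $(3,3)$. A group has five bins, which form two teams with three spots each. Every bin holds six replicas, of which at most two are primaries.

### 3.4 Adjustment strategy

When the leader of a spot fails, the new leader is any working bin of the team that leads no other spot of that team. Nothing is done at a recovery.

**Theorem 1.** *Harmonic-Sticky maintains a valid packing with $b=0$.*

*Proof.* In a team of $d+f$ bins, at most $f$ bins are failed and $d-1$ lead other spots. So a new leader exists. If spots have capacity $c$, a team with $d_l$ spots puts load at most $c(d_l+\delta)/\eta$ on each of its bins. A bin lies in one team for each $l$, so its load is at most 1. ∎

## 4 Competitiveness of Harmonic-Sticky

We use a weighting argument. A regular item has weight $w(x)=1/T(\eta/x)$, and a small item has weight $w(x)=(1+\varepsilon)\kappa x/\eta$.

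**Lemma 2.** *Harmonic-Sticky uses at most $\sum_{x\in\sigma}w(x)+O(1)$ bins.*

*Proof.* A complete regular group of $M$ bins has $MT$ items of weight $1/T$, where $T$ is the value of its layout. A complete small group has $d^*+f$ bins and weight more than $d^*\lambda\kappa/\eta=d^*+f$. By Lemma 1, the incomplete groups contain $O(1)$ bins. ∎

Next we bound Opt from below, in the manner of [10, 7]. Put $\ell(x)=x+f/y$. In a solution, before any failure, call a standby of size $s$ *promotable* if its bin has at least $\delta s$ free space.

**Lemma 3.** *In any solution, each item has at least $f$ promotable standbys. Mark $f$ of them for each item. In every bin, the sum of $x$ over the primaries and of $1/y$ over the marked standbys is at most 1. Hence $\mathrm{Opt}(\sigma)\ge\sum_{x\in\sigma}\ell(x)$.*

*Proof.* Suppose an item has fewer than $f$ promotable standbys. Fail their bins, and then the bin of its primary. No bin recovers, so no working bin loses load. The item therefore cannot be promoted anywhere, a contradiction.

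Now consider a bin, and let $s_1$ be the size of its largest marked standby, or 0 if there is none. Its contents have total size at most $1-\delta s_1$. A marked standby of size $s$ has $1/y=s/(1-\delta s)\le s/(1-\delta s_1)$, and a primary has $x\le x/(1-\delta s_1)$. Summing over the bin gives at most 1. ∎

Since $1/y\ge x/\eta$, small items satisfy
$$w(x)\le(1+\varepsilon)R\,\ell(x).\tag{1}$$

### 4.1 Arbitrary parameters

**Lemma 4.** *For all $C\ge\eta$, we have $1/T(C)\le 2\eta/C+2f/y$.*

*Proof.* For an integer $1\le i\le C/\eta$, split $D_i=\lfloor C-i\delta\rfloor\ge i$ into $i$ integers $d_l$ that differ by at most 1. This is a layout. By the inequality of arithmetic and harmonic means,
$$\frac1{T(C)}\le\frac1{i^2}\sum_l\frac1{\varphi(d_l)}=\frac1i+\frac f{H_i},\qquad\text{where } H_i=\frac{i^2}{\sum_l1/d_l}.\tag{2}$$
We have $H_1=\lfloor y\rfloor$. Writing $D_i/i=m+\vartheta$ with integer $m\ge1$ and $0\le\vartheta<1$, we get
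$$D_i-H_i=\frac{i\,\vartheta(1-\vartheta)}{m+1-\vartheta}.$$
This is at most $1/3$ for $i=2$, and at most $i/4$ for every $i$. Also $D_i>C-i\eta+i-1$. Hence, with $C'=C+2/3$,
$$H_i>C'-i\eta\qquad(2\le i\le C/\eta).$$
It suffices to find a convex combination of the bounds (2) in which $1/i$ averages at most $2\eta/C$ and $1/H_i$ averages at most $2/y$.

**Case 1: $C\le2\eta$.** Take $i=1$ and use $\lfloor y\rfloor\ge y/2$.

**Case 2: $2\eta<C<3\eta$.** Put $u=C-2\eta$ and $p=\eta+u=y-1$. Give $i=1$ the coefficient $(2\eta-u)/C$ and $i=2$ the coefficient $2u/C$. Then $1/i$ averages $2\eta/C$. Since $H_1>p$ and $H_2>u+2/3$, it remains to show
$$\frac{2\eta-u}{p}+\frac{6u}{3u+2}\le\frac{2C}y=2+\frac{2\delta}{p+1}.$$
This rearranges to
$$\frac{4\eta+u-up}{p(p+1)}\le\frac4{3u+2}.$$
The numerator on the left is at most $4\eta$. Moreover, $p(p+1)-(3u+2)\eta=(\eta-u)(\eta-1)+u^2\ge0$. The inequality follows.

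**Case 3: $C\ge3\eta$ and $C'<4\eta$.** Take $i=2$. Then $1/2\le2\eta/C$ and $H_2>C'-2\eta\ge y/2$.

**Case 4: $C'\ge4\eta$.** Write $c=C'/\eta=2i+z$ with integer $i\ge2$ and $0\le z<2$. Note that $C\ge(i+1)\eta$. Give $i$ the coefficient $i(2-z)/c$ and $i+1$ the coefficient $z(i+1)/c$. The first average is $2/c\le2\eta/C$. The second is at most
$$\frac1{C'}\left(\frac{i(2-z)}{i+z}+\frac{z(i+1)}{i+z-1}\right)=\frac1{C'}\left(2+\frac{z(2-z)}{(i+z)(i+z-1)}\right)\le\frac1{C'}\left(2+\frac4{3c}\right).$$
The last step uses $i+z\ge c/2$, $i+z-1\ge1+z$ and $z(2-z)\le\frac23(1+z)$. Finally, $y=C'-\eta+\frac13\le C'(1-\frac2{3c})$, so the right side is at most $2/y$. ∎

**Theorem 2.** *For all $f\ge1$ and $\eta>1$, Harmonic-Sticky with sufficiently small $\varepsilon$ is 2-competitive.*

*Proof.* Taking $d=f$ shows $\kappa\le2(f+\delta)$, so $R<2$. Choose $\varepsilon$ with $(1+\varepsilon)R\le2$. By (1) and Lemma 4, $w(x)\le2\ell(x)$ for every item. Apply Lemmas 2 and 3. ∎

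### 4.2 A sharp bound

In this subsection we assume $12\le\eta\le f\le9\eta$. Put $g=\sqrt{f\delta}$. We have
$$\frac{(d+f)(d+\delta)}d=f+\delta+2g+\frac{(d-g)^2}d .$$
It follows that $d^*\in\{\lfloor g\rfloor,\lceil g\rceil\}$, that $\kappa\ge f+\delta+2g$, and that for all $d\ge1$,
$$\kappa\,\varphi(d)\ge d+\delta-\frac{(d-g)^2}{d+f}.\tag{3}$$

**Lemma 5.** *We have $R\ge1.56$, and $1/T(C)\le R\,(\eta/C+f/y)$ whenever $y\ge3$.*

*Proof.* We have $R\ge1+(2g-1)/(f+\eta)$ and $g\ge0.957\sqrt{f\eta}$. The function $1.914\sqrt{f\eta}-1-0.56(f+\eta)$ is concave in $f$, and it is positive at $f=\eta$ and at $f=9\eta$. Hence $R\ge1.56$.

Put $h=\delta f/(f+\eta)\ge\delta/2$. By the Cauchy–Schwarz inequality,
$$\frac\eta C+\frac f{C-\delta}\ge\frac{f+\eta}{C-h}.\tag{4}$$

**Case 1: $y\ge g$.** By (4), it suffices to prove $\kappa T(C)\ge C-h$. Appending $d^*$ to a layout uses $d^*+\delta$ units and adds exactly $d^*+\delta$ to $\kappa\sum_l\varphi(d_l)$. Since $d^*<g+1$, induction lets us assume $2a\le C<4a+1$, where $a=(g+\delta)/2\ge\delta$.

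We use a layout from the proof of Lemma 4, with $i=1$ or $i=2$. By (3),
$$\kappa T(C)\ge C-1-L,\qquad\text{where } L=\sum_l\frac{(d_l-g)^2}{d_l+f}.$$
So it is enough to show $L\le\delta/2-1$.

- If $C\le3a+1$, take $i=1$. Then $g-1<d_1\le g+a+1$. So either $L\le1$, which is enough, or $L\le(a+1)^2/(f+g+a+1)$.
- If $C>3a+1$, take $i=2$. Then $2g-a<D_2<2g+1$, so both parts satisfy $|d_l-g|\le(a+1)/2$. Hence $L\le(a+1)^2/(2f+2g-a-1)$.

Since $f+g=4a^2/\delta-2a$ and $a\le a^2/\delta$, both denominators are at least $3a^2/\delta-1$. Using $a\ge\delta\ge11$, we obtain
$$L\le\frac{(12a/11)^2}{(32/11)\,a^2/\delta}=\frac{9\delta}{22}\le\frac\delta2-1 .$$

**Case 2: $3\le y<g$.** Let $j=\lfloor y\rfloor$. Then $1/T(C)\le1+f/j$, $y<j+1$ and $C<j+\eta$. So it suffices to prove
$$1-\frac{R\eta}{j+\eta}\le f\left(\frac R{j+1}-\frac1j\right)\tag{5}$$
for $3\le j\le\lfloor g\rfloor$. For $j=3$, the left side is negative and the right side is positive. For $j\ge4$, the left side increases with $j$, and the right side decreases because $Rj\ge j+2$.

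It remains to check $j=\lfloor g\rfloor$. Put $C_0=j+\eta$. By (3), $\kappa\varphi(j)\ge C_0-2\ge C_0-h$. Then (4) gives $1+f/j\le R(\eta/C_0+f/(j+1))$, which is (5). ∎

**Theorem 3.** *If $12\le\eta\le f\le9\eta$, then Harmonic-Sticky is $(1+\varepsilon)R$-competitive.*

*Proof.* In an optimal solution, charge $Rx$ to each primary. Charge each marked standby $R/y$ if $y\ge3$, and $1/\lfloor y\rfloor$ if $y<3$.

The weight of each item is at most $1+\varepsilon$ times its total charge. For $y\ge3$, this follows from (1) and Lemma 5. An item with $y<3$ is regular, because small items have $y\ge d^*\ge11$. It has $w(x)\le1+f/\lfloor y\rfloor$ and $Rx>R\eta/(\eta+2)>1$, so the claim holds for it too.

By Lemma 2, it remains to show that every bin is charged at most $R$. If all its marked standbys have $y\ge2$, each is charged at most $R/y$, and Lemma 3 applies.

Otherwise, the bin has a marked standby with $y<2$, whose charge is 1 and whose size $s$ exceeds $1/(\eta+1)$. It is promotable, so the other replicas have total size at most $1-\eta s<1/(\eta+1)$. In particular, the other standbys have $y>2$. The charge per unit of size is $R$ for primaries, at most $(\eta+2)/2$ for standbys with $2<y<3$, and at most $R(\eta+2)/3$ for the remaining standbys. The last bound is the largest. So the bin is charged at most
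$$1+\frac{R(\eta+2)}{3(\eta+1)}\le R,$$
where we use $R\ge1.56\ge3(\eta+1)/(2\eta+1)$. ∎

## 5 The trade-off between bins and failback

In this section, $f\ge1$ and $\eta>1$ are arbitrary, and $V$ is the total size of the input. We allow at most $\bar r$ replicas per item, where $f+1\le\bar r\le\infty$. Define
$$\tau_0=\min_{f<r\le\bar r}\frac r\eta\Big(1+\frac\delta{r-f}\Big),\qquad \tau_+=\min_{f<r\le\bar r}\frac r\eta\Big(1+\frac\delta{r-1}\Big),\qquad \tau_1=1+\frac f\eta,$$
where $r$ ranges over integers. Then $\tau_0\ge\tau_+>\tau_1$, and $\tau_0>\tau_+$ when $f\ge2$. We have $\tau_0=\kappa/\eta$ for $\bar r=\infty$, and $\tau_0=f+1$ for $\bar r=f+1$.

### 5.1 A lower bound without failback

The adversary chooses a target bin and never fails it. It reveals the other bins in random order and uses them to push each item off its first $f$ bins. At that moment, the item cannot tell which of its remaining bins is the target.

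**Theorem 4.** *Consider a solution with $b=0$ and $N$ bins, in which item $a$ has size $x_a$ and $r_a$ replicas. Then*
$$N\ge\sum_a\frac{x_ar_a}{\eta}\Big(1+\frac\delta{r_a-f}\Big)\ge\tau_0V .$$

*Proof.* Let $B_1,\dots,B_N$ be a uniformly random order of the bins. Let $t_a$ be the position of the $f$-th bin in this order that holds a replica of $a$. Since $r_a>f$, we have $t_a<N$.

The failure sequence has rounds $t=1,\dots,N-1$. In round $t$, we process the items with $t_a=t$ in order of arrival. To process $a$, we fail its $f$ bins among $B_1,\dots,B_t$ one after another, and then recover them. At most $f$ bins are failed at any time, and $B_N$ never fails.

Let $P_a$ be the bin that holds the primary of $a$ when these $f$ bins are all down. It is one of the $r_a-f$ bins of $a$ that come after position $t_a$. Both the event $t_a=t$ and the events of the first $t$ rounds are determined by $B_1,\dots,B_t$. Hence $P_a$ is determined by $B_1,\dots,B_{t_a}$. Conditioned on this prefix, $B_N$ is uniform among the remaining bins. Therefore
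$$\Pr[P_a=B_N]=\frac{\Pr[B_N\text{ holds a replica of }a]}{r_a-f}=\frac{r_a}{N(r_a-f)} .$$

If $P_a=B_N$, the primary of $a$ stays there to the end, since $B_N$ never fails and there is no failback. A replica of $a$ contributes $x_a/\eta$ to the load of its bin, and a further $\delta x_a/\eta$ if it is the primary. So the expected final load of $B_N$ is at least
$$\sum_a\left(\frac{r_a}N\cdot\frac{x_a}\eta+\frac{r_a}{N(r_a-f)}\cdot\frac{\delta x_a}\eta\right).$$
This load is at most 1, which proves the theorem. ∎

### 5.2 A lower bound with a budget

For positive budgets, the adversary is a rolling restart.

**Lemma 6.** *Every solution with budget $b$ and $N$ bins satisfies*
$$N\ge\tau_+V-(\tau_+-\tau_1)\min\{V,bN\}.$$

*Proof.* Fail and immediately recover each bin in turn, in a fixed cyclic order, for $K$ cycles. Consider an item with $r$ replicas that is evicted $E$ times and fails back $F=\beta K$ times.

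Number the failures of its bins from 1 to $rK$. Its first eviction has number at most $r$. After an eviction, the next one comes $r$ numbers later if the item fails back, and at most $r-1$ numbers later otherwise. Hence $\beta\le1$ and $(r-1)E+F\ge r(K-1)$. It follows that
$$\frac EK\ge\beta+(1-\beta)\frac r{r-1}-\frac2K .$$

Now add up the loads of the bins just before each of the $NK$ failures. The total is at most $NK$. An item of size $x$ contributes
$$\frac x\eta(rK+\delta E)\ge xK\big(\beta\tau_1+(1-\beta)\tau_+\big)-2x .$$
The sum of $x\beta$ over all items is at most $V$. It is also at most $bN$, because there are $NK$ recoveries. Divide by $K$ and let $K\to\infty$. ∎

### 5.3 A matching packing

We now build groups of spots that use failback sparingly. As before, all items in a spot change roles together.

**Lemma 7.** *Let $r\ge f+1$ and $k_1,k_2\ge0$ be integers, and let $\mu>0$ satisfy*
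$$\mu\Big(k_1\tau_1+k_2\frac{r-1+\delta}\eta+f\Big)\le1.\tag{6}$$
*There is a finite group of bins with $k_1+k_2(r-1)/r$ spots per bin, each of capacity $\mu$ and with at most $r$ replicas. It survives every failure sequence and fails back at most $k_1+f-1$ spots at each recovery.*

*Proof.* The bins are the points of the grid $\{1,\dots,f+1\}^{k_1}\times\{1,\dots,r\}^{k_2}$. The teams are its axis-parallel lines, so two bins share at most one team. Every spot of a team is replicated on all bins of that team. It has a *home* in the team, and different spots of a team have different homes.

- A line in one of the first $k_1$ directions has $f+1$ spots, whose homes never change.
- Any other line has $r-1$ spots, so one of its bins is *vacant*. If a home fails while the vacant bin is working, the vacant bin becomes the home of that spot and the failed bin becomes vacant. Otherwise homes do not change.

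A spot whose home is working has its primaries there. A spot whose home is failed is a *guest* in some working bin of its team, which exists because a team has more than $f$ bins. A guest moves on if its host fails, and it fails back when its home recovers. This failback is permitted: a home does not change while it is failed, so the spot was evicted by that failure.

A working bin shares at most one team with each failed bin, so it has at most $f$ guests. Without counting promotions of guests, each line of the first kind loads it by at most $\mu\tau_1$, and each other line by at most $\mu(r-1+\delta)/\eta$. By (6), it is never overloaded.

When a bin $B$ recovers, $k_1$ spots return from lines of the first kind. A spot returns from another line only if the vacant bin of that line was down when $B$ failed. At most $f-1$ other bins were down then, and each shares at most one line with $B$. ∎

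Define $U(0)=1/\tau_0$. For $b>0$, define
$$U(b)=\hat b+\frac{1-\hat b\,\tau_1}{\tau_+},\qquad\text{where }\hat b=\min\{b,1/\tau_1\}.$$

**Theorem 5.** *Fix $f$, $\eta$, $\bar r$ and $b\in[0,1]$. Every solution with budget $b$ uses at least $V/U(b)$ bins. Conversely, for every $\varepsilon>0$ there are $\theta>0$ and an online algorithm with budget $b$ that uses at most $(1+\varepsilon)V/U(b)+O(1)$ bins when all items have size at most $\theta$.*

*Proof.* Let $b=0$. The lower bound is Theorem 4. For the upper bound, use the small class of Harmonic-Sticky, with $d^*=r-f$ for the $r$ that attains $\tau_0$. A complete group then has $r$ bins and content more than $d^*\lambda/(1+\varepsilon)=r/((1+\varepsilon)\tau_0)$.

Let $b>0$. Lemma 6 gives both $V/N\le1/\tau_1$ and $V/N\le b+(1-b\tau_1)/\tau_+$. The smaller of these bounds is $U(b)$.

For the upper bound, let $r$ attain $\tau_+$ and take $\mu\le\hat b/f$. Put $k_1=\lfloor\hat b/\mu\rfloor-f$. Then (6) holds with $k_2=0$; let $k_2$ be the largest integer for which it holds. In the group of Lemma 7, each recovery fails back load at most $(k_1+f-1)\mu\le b$. As $\mu\to0$, the spot capacity per bin, $\mu k_1+\mu k_2(r-1)/r$, tends to $U(b)$.

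Choose $\mu$ small and then $\theta$ much smaller than $\mu$, and fill these groups as in Sections 3.2 and 3.3. Items enter a group only while all its bins work, so a spot that fails back contains only evicted items. Closed spots have content more than $\mu-\theta$, and Lemma 1 bounds the number of incomplete groups. ∎

Taking $k_1=0$ in Lemma 7 explains the jump at $b=0$. For identical small items, failing back just $f-1$ *items* per recovery already lowers the cost from $\tau_0$ to nearly $\tau_+$. With $f+1$ replicas and large $\eta$, this saves a factor of nearly $f$.

## 6 Optimality of Harmonic-Sticky

**Theorem 6.** *Consider algorithms without failback, compared with Opt. The lower bounds below hold even for offline algorithms.*

1. *With exactly $f+1$ replicas per item, the competitive ratio is at least $(f+1)\eta/(f+\eta)\ge\min\{f,\eta\}/2$.*
2. *With any number of replicas, the optimal competitive ratio lies in $[R,2]$. Its supremum over $f$ and $\eta$ is 2.*
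3. *With any number of replicas and $12\le\eta\le f\le9\eta$, the optimal competitive ratio is $R$.*

*Proof.* Take $n$ items of size $\mu$. Apply Lemma 7 with $r=f+1$, $k_2=0$ and $k_1=\lfloor1/(\mu\tau_1)\rfloor-f$, placing one item in each spot. This shows $\mathrm{Opt}\le n/k_1+O(1)$, using only $f+1$ replicas per item.

By Theorem 4, every solution without failback uses at least $\tau_0n\mu$ bins. Letting $n\to\infty$ and then $\mu\to0$ shows that the ratio is at least $\tau_0/\tau_1$. This equals $(f+1)\eta/(f+\eta)$ for $\bar r=f+1$, and it equals $R$ for $\bar r=\infty$.

For $\eta=f+1$ we have $\kappa=4f$, so $R=4f/(2f+1)$, which tends to 2 as $f\to\infty$. The upper bounds are Theorems 2 and 3. ∎

## 7 Concluding remarks

The number of failures to be tolerated does not by itself determine the right number of replicas. For small items, $f+1$ replicas are optimal when failback is free. When failback is forbidden, the optimal number is $f+\sqrt{f(\eta-1)}$, up to rounding. This extra replication reduces an unbounded loss to a factor of at most 2.

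Our results do not close the gap left in [7] for unrestricted failback. Without failback, the exact ratio remains open outside the range of Theorem 3. It would also be interesting to extend Theorem 5 to large items, and to budgets that may be spent on arbitrary role changes.
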